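# Long-horizon optimal transport over conservative nonlinear systems via Koopman eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-horizon behavior of minimum-energy optimal transport over control-affine systems with a time-periodic, volume-preserving drift. No integrability, ergodicity or hyperbolicity is assumed, and the system may be underactuated. Under any finite cap on the density that exceeds the data, the cost over $T$ periods is $\mathcal W^2/T+o(1/T)$. Here $\mathcal W$ is a transport distance built from the Koopman eigenfunctions of finite energy. In particular, the cost is $o(1/T)$ for all data if and only if all such eigenfunctions are constant. Without the cap, the cost between arbitrary measures is $O(1/T)$, and it is $o(1/T)$ under the same spectral condition. However, a smooth shear flow shows that the uncapped cost, multiplied by $T$, need not converge. For planar flows such as the double-gyre, the closure of a heteroclinic tangle collapses to one point in the limit, and a cost of order $1/T$ requires periodic curves that fill positive area.

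## 1. Introduction

The energy needed to move a distribution through phase space depends on how well the control exploits the natural dynamics. We study this dependence for systems
$$\dot x=g_0(t,x)+\sum_{i=1}^n u_i\,g_i(x),\tag{1}$$
where $g_0$ has period one in time and preserves volume. The optimal transport problem asks for the least mean value of $\int_0^T|u|^2dt$ that steers one given distribution to another. Earlier work relevant to large $T$ is of three kinds: geometric, averaging and operator-theoretic.

The geometric picture comes from computation. Elamvazhuthi and Grover [1] solved the problem on graphs. In the forced double-gyre, they found that the cost falls quickly with $T$, while mass passes through the lobes of a heteroclinic tangle in one packet per period. They proposed linking optimal transport to a controlled version of Froyland's dynamic Laplacian [2], and their companion paper [3] asks for a rigorous long-time analysis. Their controllability results leave out underactuated systems with drift. The point-to-point cost was used to detect coherent sets in Ref. [4], and reachability by weak controls in incompressible flows was studied in Ref. [5].

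Averaging methods give explicit limits when the drift is integrable. See Ref. [6] for control systems with a fast angle, and Ref. [7] for Hamilton–Jacobi equations over autonomous planar Hamiltonian flows. These methods need smooth first integrals and a description of the motion on their level sets. Neither is available in a mixed phase space.

Operator-theoretic methods handle general incompressible flows when the perturbation is a diffusion. Constantin, Kiselev, Ryzhik and Zlatoš [8] proved that a flow enhances diffusive relaxation exactly when it has no nonconstant eigenfunction in $H^1$. Periodic flows are treated in Ref. [9], and flows having such eigenfunctions in Ref. [10]. These are the closest antecedents of our results. A diffusion acts on densities as one particular feedback, however, so they give neither the optimal cost nor exact steering.

**Contributions:** We prove an averaging principle for density-capped optimal transport over an arbitrary conservative periodic drift (Theorem 3.2). It identifies the leading term of the cost and the limits of optimal paths, and it includes exact controllability for underactuated systems with drift. To our knowledge, no such principle was known without integrability. We deduce a spectral criterion for the cost to be $o(1/T)$, and bounds for the uncapped problem between arbitrary measures (Theorem 3.3). We then determine the role of invariant manifolds and invariant curves in the plane (Theorem 4.1). Finally, we show that no general limit theorem holds without the cap (Theorem 4.2).

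## 2. Background and Mathematical Preliminaries

All vector fields are smooth. Let $\Phi_t$ be the flow of $g_0$ from time $0$, and let $F=\Phi_1$. We assume that $\Phi_t$ preserves the phase space $M$ and a probability measure $m$, and that one of the following holds.

- **(H1)** $M$ is a closed connected manifold, $m$ is a smooth positive volume, and $\partial_t+g_0,g_1,\dots,g_n$ are bracket-generating on $\mathbb R\times M$.
- **(H2)** $M\subset\mathbb R^d$ is a convex body, $m$ is normalized Lebesgue measure, and $g_1,\dots,g_d$ are the coordinate fields.

Brackets with the drift are allowed in (H1). Unmarked spatial integrals and the norms $\|\cdot\|_p$ refer to $m$. We identify densities with measures, and write $\mathcal P_K$ for the probability densities bounded by $K$. The horizon $T$ is an integer, and $Q=(0,1)\times M$.

### 2.1. Optimal Transport in the Moving Frame

For $1<K\le\infty$, let $C_T^K(\mu,\nu)$ be the infimum of $\int_0^T\!\int|u|^2d\rho_t\,dt$ over feedbacks $u$ and probability measures $\rho_t\le Km$ such that
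$$\int\varphi_T\,d\nu-\int\varphi_0\,d\mu=\int_0^T\!\!\int\Big(\partial_t\varphi+\big(g_0+\textstyle\sum_iu_ig_i\big)\cdot\nabla\varphi\Big)d\rho_t\,dt\tag{2}$$
for all $\varphi\in C^1([0,T]\times M)$. For $K=\infty$ the measures are unrestricted, and this is the continuous problem of Ref. [1]. A finite cap models congestion, as in Ref. [11].

Define the Koopman operator $U$ and the control derivatives $G_t$ by
$$U\psi=\psi\circ F,\qquad G_t\psi=\Big(\big[g_i\cdot\nabla(\psi\circ\Phi_t^{-1})\big]\circ\Phi_t\Big)_{i=1}^n.$$
We write $G$ when the time is understood. Periodicity gives
$$G_{t+k}=U^kG_tU^{-k},\qquad k\in\mathbb Z.\tag{3}$$
Put $r_t=(\Phi_t^{-1})_\#\rho_t$ and $v_t=u_t\circ\Phi_t$. A transport from $\mu$ to $F^T_\#\nu$ then becomes a solution, with the same energy, of
$$\int\phi_T\,d\nu-\int\phi_0\,d\mu=\int_0^T\!\!\int(\partial_t\phi+v\cdot G_t\phi)\,dr_t\,dt.\tag{4}$$
We take $t\mapsto r_t$ weakly continuous, so that Eq. (4) can also be used on subintervals.

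**Lemma 2.1.** *For $K<\infty$, we have $T\,C_T^K(\mu,F^T_\#\nu)=\sup_{\phi\in C^1}\mathcal J_T(\phi)$, where*
$$\mathcal J_T(\phi)=\int\phi_T\,d\nu-\int\phi_0\,d\mu-K\int_0^T\!\!\int\Big(\partial_t\phi+\frac{|G_t\phi|^2}{4T}\Big)_+dt.$$
*For $K=\infty$, the last term is replaced by the constraint $\partial_t\phi+|G_t\phi|^2/4T\le0$. A finite cost is attained.*

*Proof.* Consider
$$\int\phi_T\,d\nu-\int\phi_0\,d\mu-\int_0^T\!\!\int\Big(\partial_t\phi+\frac{|G_t\phi|^2}{4T}\Big)dr_t\,dt.$$
By the Riesz representation theorem in $L^2(r)$, its supremum over $\phi$ is $T$ times the least energy of a $v$ satisfying Eq. (4). The expression is concave in $\phi$, and affine and weak-$*$ continuous in $r$.

For $K<\infty$, apply the minimax theorem on the compact set $\{0\le r\le K\}$. Unit mass follows from Eq. (4). For $K=\infty$, use the nonnegative measures whose time marginal is $dt$. Then subtract from $\phi$ a primitive of $\max_x(\partial_t\phi+|G_t\phi|^2/4T)$. ∎

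### 2.2. Koopman Eigenfunctions and the Controlled Dynamic Laplacian

Let $\Sigma$ be the countable set of eigenvalues of $U$ on $L^2(M)$. For $|\lambda|=1$, let $P_\lambda=\lim_N\frac1N\sum_{k<N}\lambda^{-k}U^k$ be the projection onto the $\lambda$-eigenspace. Let $\mathcal K$ be the closed span of all eigenfunctions. The projection $\Pi$ onto $\mathcal K$ is the conditional expectation onto the Kronecker factor.

Set
$$\mathcal E_N(\psi)=\frac1N\int_0^N\|G_t\psi\|_2^2\,dt.$$
When the $g_i$ form an orthonormal frame, this is the quadratic form of the dynamic Laplacian on $[0,N]$. In general it is a controlled version of that form.

**Definition 2.2.** A function $\psi\in L^2(M)$ has *finite energy* if the distribution $G\psi$ belongs to $L^2(Q)$. We denote by $\mathcal A$ the space of real functions that are finite sums of bounded eigenfunctions of finite energy.

For fully actuated systems, finite energy means $\psi\in H^1$. If $G\psi\in L^2((0,T)\times M)$, there are smooth $\psi_j$ with $\psi_j\to\psi$ and $G\psi_j\to G\psi$ in $L^2$. This is Friedrichs' commutator lemma under (H1), and density of smooth functions in $H^1$ under (H2). Hence elements of $\mathcal A$ are admissible in Eq. (4) when $K<\infty$. Also, if $\psi$ is a nonconstant finite-energy eigenfunction, then $\psi/\sqrt{1+|\psi|^2}$ is a bounded one.

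For $\psi=\sum_\lambda\psi_\lambda\in\mathcal A$, Eq. (3) gives
$$|G_{k+\tau}\psi|^2=\sum_{\lambda,\lambda'}(\lambda'/\lambda)^k\,U^k\big(G_\tau\psi_\lambda\cdot\overline{G_\tau\psi_{\lambda'}}\big).$$
By the mean ergodic theorem, the limit
$$\Gamma(\psi)=\lim_{N\to\infty}\frac1N\int_0^N|G_t\psi|^2\,dt\tag{5}$$
exists in $L^1(M)$ and is a finite sum of $L^1$ eigenfunctions. It is therefore measurable for the Kronecker factor. Moreover,
$$\Gamma(U\psi)=U\Gamma(\psi),\qquad\int\Gamma(\psi)=\lim_N\mathcal E_N(\psi).$$

### 2.3. Subelliptic Inequalities

We use the following form of the Sobolev and Rellich theorems [12]. Given bracket-generating fields $Y_i$ and a compact set, there is $q>1$ with this property: the Lipschitz functions supported in that set with $\|z\|_{L^1}+\sum\|Y_iz\|_{L^1}\le1$ form a bounded subset of $L^q$ and a precompact subset of $L^1$.

For a time interval $I$, write
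$$[z]_I=\int_I\big(\|\partial_tz\|_1+\|G_tz\|_1\big)dt.$$

**Lemma 2.3.** *(a) A uniformly bounded family of Lipschitz functions with $[z]_{(0,1)}$ bounded is precompact in $L^2(Q)$.*

*(b) There are $q>1$ and $C$ with the following property. Let $I'\subset I$ be closed intervals of lengths $\ell$ and $1$. If $z$ is Lipschitz and $m(z_t\ne0)\le3/4$ for all $t\in I$, then*
$$\min_{t\in I'}\|z_t\|_q\le C\ell^{-2}[z]_I.$$

*Proof.* The map $(t,x)\mapsto(t,\Phi_tx)$ carries $\partial_t$ and the components of $G$ to $\partial_t+g_0$ and the $g_i$. So the quoted result applies under (H1). Under (H2) we use the classical theorems instead.

On a bounded interval $I$, the norm $\|z_t\|_1$ varies by at most $[z]_I$. Time cutoffs therefore show that $\{\|z\|_{L^1(I\times M)}+[z]_I\le1\}$ is precompact in $L^1(I\times M)$. This gives (a).

It also gives $\|z\|_{L^1(I\times M)}\le C[z]_I$ under the support condition in (b). Otherwise, a normalized sequence would converge to a nonzero function that vanishes on a set of positive measure and is annihilated by the fields. It would then be annihilated by their brackets and hence be constant, a contradiction. By Eq. (3), a unit interval can be translated into $[0,2]$, where it contains one of the four intervals $[k/2,(k+1)/2]$. So $C$ is uniform over unit intervals.

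Finally, apply the $L^q$ bound to $\chi(t)z$. Here $\chi$ is supported in $I'$, equals one on its middle third, and satisfies $|\chi'|\le3/\ell$. ∎

## 3. Problem Setup and Asymptotic Analysis

### 3.1. Formulation of the Averaged Problem

The limit is a Benamou–Brenier problem in which only the observables in $\mathcal A$ are tested. The form of the definition follows Ref. [13].

**Definition 3.1.** An *averaged path* from $\mu$ to $\nu$ is a measurable function $0\le r\le K$ on $(0,1)\times M$, together with a nonnegative $w\in L^2(0,1)$, satisfying the following. For each $\psi\in\mathcal A$, the function $s\mapsto\int\psi r_s$ agrees a.e. with an absolutely continuous $y$ such that
$$y(0)=\int\psi\mu,\qquad y(1)=\int\psi\nu,\qquad|y'(s)|\le w(s)\Big(\int\Gamma(\psi)\,r_s\Big)^{1/2}\ \text{a.e.}\tag{6}$$
We set $\mathcal W_K(\mu,\nu)^2=\inf\int_0^1w^2ds$, over all averaged paths.

**Theorem 3.2.** *Let $1\le K_0<K<\infty$.*

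1. *There are $T_0$ and $C$ such that $C_T^K(\mu,\nu)\le C/T$ for all $T\ge T_0$ and $\mu,\nu\in\mathcal P_{K_0}$.*
2. *As $T\to\infty$, uniformly in $\mu,\nu\in\mathcal P_{K_0}$,*
$$T\,C_T^K(\mu,\nu)=\mathcal W_K(\mu,\nu\circ F^T)^2+o(1).$$
3. *Let $(r^T,v^T)$ be optimal in Eq. (4), with endpoints in $\mathcal P_{K_0}$ that converge weakly-$*$ to $\mu,\nu$. Then every weak-$*$ limit point of $s\mapsto r^T_{Ts}$ is an optimal averaged path. For $0\le a<b\le1$,*
$$T\int_{aT}^{bT}\!\!\int|v^T|^2r^T\,dt\to(b-a)\,\mathcal W_K(\mu,\nu)^2.$$

If all finite-energy eigenfunctions are invariant, $\nu\circ F^T$ can be replaced by $\nu$ in part 2.

**Theorem 3.3.** *Let $1<K_0<K<\infty$.*

1. *We have $T\,C_T^K(\mu,\nu)\to0$ for all $\mu,\nu\in\mathcal P_{K_0}$ if and only if every finite-energy eigenfunction is constant.*
2. *The supremum of $T\,C_T^\infty(\mu,\nu)$ over all probability measures $\mu,\nu$ is bounded for large $T$. It tends to zero if every finite-energy eigenfunction is constant.*

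Part 2 includes Dirac masses. By the superposition principle [14, Theorem 8.2.1], it therefore bounds the energy needed to steer a single agent between any two states.

**Remark 3.4.** Let $\|\sigma\|_{-1}=\sup\{\int\sigma\psi:\psi\in\mathcal A,\ \lim_N\mathcal E_N(\psi)\le1\}$. This is the negative Sobolev norm of the infinite-horizon controlled dynamic Laplacian on $\mathcal A$. For $c\le\mu,\nu\le K$ with $c>0$,
$$K^{-1}\|\mu-\nu\|_{-1}^2\le\mathcal W_K(\mu,\nu)^2\le c^{-1}\|\mu-\nu\|_{-1}^2.$$
The second inequality follows by linear interpolation. The first follows from Eq. (6) and needs no lower bound on the densities. Together with the constant path, it shows that $\mathcal W_K(\mu,\nu)=0$ exactly when $\mu-\nu$ annihilates $\mathcal A$.

We proceed in three steps. Section 3.2 reduces the dual problem to bounded potentials. Section 3.3 passes to the limit in transports, and Section 3.4 passes to the limit in potentials.

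### 3.2. Controllability Analysis

For a Lipschitz function $\phi$ on $[0,T]\times M$, put
$$f=\Big(\partial_t\phi+\frac{|G\phi|^2}{4T}\Big)_+,\qquad h=f-\partial_t\phi\ge\frac{|G\phi|^2}{4T}.\tag{7}$$
Write $\|f\|_I=\int_I\|f_t\|_1dt$ and $\|f\|=\|f\|_{[0,T]}$. If $\phi$ is truncated between two levels, then $f$ and $h$ are multiplied a.e. by the indicator of the set where $\phi$ lies strictly between them.

The next lemma controls $\phi$ by its distribution at one time, with no assumption on its size. It is proved in the appendix.

**Lemma 3.5.** *There are $N_0$ and $C_1$ such that the following hold whenever $I=[a,a+N]\subset[0,T]$ and $N\ge N_0$.*

*(a) If $m(\phi_a>0)\le1/2$, then $\|(\phi_t)_+\|_q\le C_1(T/N+\|f\|_I)$ for some $t\in I$.*

*(b) For every $\epsilon>0$ there is $\eta=\eta(\epsilon)\in(0,1/2)$ such that $f=0$, $N\ge T/4$ and $m(\phi_a>0)\le\eta$ imply $\phi_{a+N}\le\epsilon$.*

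*With $f$ unchanged, both statements also hold for $-\phi$ with the two ends of $I$ exchanged.*

**Proposition 3.6.** *For large $T$, all $\mu,\nu\in\mathcal P_{K_0}$ and all $L\ge1$,*
$$\sup\mathcal J_T\le C,\qquad\sup\mathcal J_T\le\sup_{|\phi|\le L}\mathcal J_T(\phi)+CL^{1-q},$$
*where the suprema are over Lipschitz functions.*

*Proof.* Let $\kappa=K-K_0$. Since $\partial_t\phi\le f$, for $a\le b$ we have
$$\mathcal J_T(\phi)\le\int\phi_b\nu-\int\phi_a\mu-\kappa\|f\|.\tag{8}$$
Fix an integer $k\ge4K_0C_1/\kappa$, and let $T\ge2kN_0$. We may assume $\mathcal J_T(\phi)\ge0$.

Divide $[0,T]$ into $k$ equal intervals, and choose one, $I$, with $\|f\|_I\le\|f\|/k$. Subtract a constant so that zero is a median of $\phi$ at the midpoint of $I$. Applying Lemma 3.5(a) to the two halves of $I$ gives $a\le b$ with
$$\|(\phi_a)_-\|_q,\ \|(\phi_b)_+\|_q\le C_1(2k+\|f\|/k).$$
By Eq. (8), $\mathcal J_T(\phi)+\frac\kappa2\|f\|\le4K_0C_1k$. This proves the first claim, and it also bounds the two $L^q$ norms.

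Let $\phi^L$ be the truncation of $\phi$ to $[-L,L]$. Then
$$\mathcal J_T(\phi)=\mathcal J_T(\phi^L)+\mathcal J_T\big((\phi-L)_+\big)+\mathcal J_T\big(-(\phi+L)_-\big).$$
By Eq. (8), the last two terms are at most $K_0\|(\phi_b-L)_+\|_1$ and $K_0\|(\phi_a+L)_-\|_1$. Each is at most $CL^{1-q}$. ∎

With Lemma 2.1, this proves part 1 of Theorem 3.2.

In the next two subsections, $T\to\infty$ along an arbitrary sequence, and $\mu^T,\nu^T\in\mathcal P_{K_0}$ converge weakly-$*$ to $\mu,\nu$. We write $\mathcal C_T=T\,C_T^K(\mu^T,F^T_\#\nu^T)$.

### 3.3. Lower Bound on the Cost

**Proposition 3.7.** $\mathcal W_K(\mu,\nu)^2\le\liminf\mathcal C_T$.

*Proof.* Pass to a subsequence realizing the lower limit, and let $(r^T,v^T)$ be optimal. Define measures on $[0,1]$ by
$$\sigma_T([a,b])=T\int_{aT}^{bT}\!\!\int|v^T|^2r^T\,dt.$$
Along a further subsequence, $r^T_{Ts}\rightharpoonup r_s$ and $\sigma_T\rightharpoonup\sigma$. By the Cauchy–Schwarz inequality,
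$$\int_0^T\!\!\int|v^T|r^T\,dt\le C.\tag{9}$$

Fix $\psi\in\mathcal A$, and put $d_t[\psi]=|G_t\psi|^2-\Gamma(\psi)$. We claim that
$$\frac1T\int_{aT}^{bT}\!\!\int r_t^T\,d_t[\psi]\,dt\to0.\tag{10}$$
We have $d_{k+\tau}[\psi]=U^kd_\tau[U^{-k}\psi]$, and the functions $U^{-k}\psi$ form a bounded set in a finite-dimensional subspace of $\mathcal A$. Given $\epsilon>0$, we can therefore choose an integer $N$ and smooth functions $c^k$ on $[0,N]\times M$, taken from a finite list, such that for all $k$
$$\Big\|\int_0^Nd_\tau[U^{-k}\psi]\,d\tau\Big\|_1\le N\epsilon,\qquad\int_0^N\|d_\tau[U^{-k}\psi]-c^k_\tau\|_1\,d\tau\le N\epsilon.$$
For fixed $\tau\le N$, test Eq. (4) on $[k,k+\tau]$ with the time-independent function $U^kc^k_\tau$. By Eq. (3),
$$\Big|\int(r^T_{k+\tau}-r^T_k)\,U^kc^k_\tau\Big|\le C_\epsilon\int_k^{k+N}\!\!\int|v^T|r^T\,dt.$$
Since $r^T\le K$, it follows that
$$\Big|\int_k^{k+N}\!\!\int r^T_t\,d_t[\psi]\,dt\Big|\le3KN\epsilon+NC_\epsilon\int_k^{k+N}\!\!\int|v^T|r^T\,dt.$$
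Sum over consecutive blocks, divide by $T$, and use Eq. (9). The incomplete blocks at the ends contribute $O(N/T)$. This proves Eq. (10).

Now let $y_T(s)=\int\psi\,r^T_{Ts}$. Testing with $\psi$ gives
$$|y_T(b)-y_T(a)|^2\le\sigma_T([a,b])\cdot\frac1T\int_{aT}^{bT}\!\!\int r^T|G\psi|^2\,dt\le C(b-a+1/T).$$
Hence $y_T$ converges uniformly to a continuous representative $y$ of $\int\psi r_s$, with the end values in Eq. (6). By Eq. (10),
$$|y(b)-y(a)|^2\le\sigma([a,b])\int_a^b\!\!\int\Gamma(\psi)\,r_s\,ds.$$
Summing over disjoint intervals with the Cauchy–Schwarz inequality shows that $y$ is absolutely continuous. Differentiation gives Eq. (6), with $w^2$ the density of the absolutely continuous part of $\sigma$. Thus
$$\mathcal W_K(\mu,\nu)^2\le\int_0^1w^2ds\le\sigma([0,1])=\lim\mathcal C_T.\tag{11}$$
∎

### 3.4. Upper Bound on the Cost

The key step is a compactness lemma. Its first half uses the principle, central to Ref. [8], that a slowly perturbed unitary orbit can stay in a compact set only near the point spectrum. Its second half is a form of two-scale convergence [15].

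**Lemma 3.8.** *Let $\phi^T$ be Lipschitz functions with $|\phi^T|\le L$ and*
$$\int_0^T\|\partial_t\phi^T\|_1\,dt+\frac1T\int_0^T\|G_t\phi^T\|_2^2\,dt\le C.$$
*Along a subsequence, $\phi^T_{Ts}\to\phi_s$ in $L^2((0,1)\times M)$, where $\phi_s\in\mathcal K$ for a.e. $s$. There are functions $\psi^l\to\phi$ in the same space, with $\psi^l_s\in\mathcal A$ for a.e. $s$, such that*
$$\lim_{l}\int_0^1\!\!\int R_s\,\Gamma(\psi^l_s)\,ds\le\liminf_T\frac1T\int_0^T\!\!\int R_{t/T}\,|G_t\phi^T|^2\,dt\tag{12}$$
*for every nonnegative $R\in C([0,1];L^\infty)$ with values in $\mathcal K$.*

*Proof. Step 1: strong convergence.* For $0\le k<T$, define $\hat\phi_k\in L^2(Q)$ by $\hat\phi_k(\tau)=U^{-k}\phi^T_{k+\tau}$. By Eq. (3), the average of $[\hat\phi_k]_{(0,1)}$ over $k$ is bounded. By Lemma 2.3(a), the measures $\pi_T=\frac1T\sum_k\delta_{\hat\phi_k}$ are tight on $L^2(Q)$. Let $\pi$ be a subsequential limit. Since
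$$\sum_{k<T-1}\|\hat\phi_{k+1}-U^{-1}\hat\phi_k\|^2_{L^2(Q)}\le2LC,$$
the measure $\pi$ is $U$-invariant.

The covariance operator $\zeta\mapsto\int\langle\zeta,z\rangle z\,d\pi(z)$ is compact and self-adjoint, and it commutes with $U$. Its eigenspaces for nonzero eigenvalues are finite-dimensional and $U$-invariant, so they are spanned by eigenvectors of $U$. Also, $\pi$-a.e. $z$ is orthogonal to its kernel. Hence $\pi$ is concentrated on $L^2((0,1);\mathcal K)$.

Let $\Pi_l$ project onto the first $l$ vectors of an orthonormal eigenbasis of $\mathcal K$. It commutes with $U$, so
$$\lim_T\int_0^1\|\phi^T_{Ts}-\Pi_l\phi^T_{Ts}\|_2^2\,ds=\int\|z-\Pi_lz\|^2_{L^2(Q)}\,d\pi(z).$$
The right side tends to zero as $l\to\infty$. In addition,
$$\int_0^{1-\delta}\|\phi^T_{T(s+\delta)}-\phi^T_{Ts}\|_2^2\,ds\le2LC\delta.$$
By the Kolmogorov–Riesz theorem, $\Pi_l\phi^T_{Ts}$ is precompact for each $l$. The first assertion follows.

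*Step 2: the limit of the gradients.* Write $k=\lfloor Ts\rfloor$. By Step 1 and the bound on $\partial_t\phi^T$, we have $\hat\phi_k-U^{-k}\phi_s\to0$ in $L^2((0,1)\times Q)$. For every unit complex number $\theta\ne1$, the function $s\mapsto\theta^k$ tends weakly-$*$ to zero. Expanding $\phi_s$ in eigenfunctions, and using that $G\hat\phi_k$ is bounded in $L^2((0,1)\times Q)$, we obtain for every $|\lambda|=1$
$$\lambda^k\hat\phi_k\rightharpoonup P_\lambda\phi_s,\qquad\lambda^kG\hat\phi_k\rightharpoonup GP_\lambda\phi_s.\tag{13}$$
So $P_\lambda\phi_s$ has finite energy for a.e. $s$, and it is bounded by $L$. Testing $G\hat\phi_k$ against finite sums $\sum\lambda^{-k}GP_\lambda\phi_s$ gives the Bessel inequality
$$\sum_\lambda\|GP_\lambda\phi\|^2_{L^2((0,1)\times Q)}\le C.$$
Choose finite sets $\Sigma_l$ increasing to $\Sigma$ and closed under conjugation, and put $\psi^l=\sum_{\lambda\in\Sigma_l}P_\lambda\phi$.

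Let $\Omega$ be the closure of the points $\omega(k)=(\lambda^k)_{\lambda\in\Sigma}$ in the product of circles. It is a compact group, and $\omega(k)$ equidistributes for its Haar measure $d\omega$. On $\mathcal K$, set $U_\omega=\sum\bar\omega_\lambda P_\lambda$. This family is strongly continuous and satisfies $U_{\omega(k)}=U^{-k}$. It therefore preserves upper and lower bounds of real functions.

By the Bessel inequality,
$$GU_\omega\psi^l_s\to\Xi(s,\omega):=\sum_\lambda\bar\omega_\lambda\,GP_\lambda\phi_s\quad\text{in }L^2((0,1)\times\Omega\times Q).$$
For every continuous $\zeta:[0,1]\times\Omega\to L^2(Q;\mathbb C^n)$,
$$\int_0^1\big\langle G\hat\phi_k,\zeta(s,\omega(k))\big\rangle\,ds\to\int_0^1\!\!\int_\Omega\langle\Xi,\zeta\rangle\,d\omega\,ds.\tag{14}$$
Indeed, this is Eq. (13) when $\zeta$ depends on $\omega$ through a character. Finite sums of such functions are uniformly dense.

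*Step 3: lower semicontinuity.* Put $\tilde R(s,\omega)=U_\omega R_s\ge0$. It is bounded and continuous in measure, so $\tilde R\zeta$ is continuous into $L^2(Q;\mathbb C^n)$. At $\omega=\omega(k)$ we have
$$\tilde R\,|G\hat\phi_k|^2\ge2\,\mathrm{Re}\big(G\hat\phi_k\cdot\tilde R\bar\zeta\big)-\tilde R|\zeta|^2.$$
By Eq. (3) and the continuity of $R$, the integral of the left side differs by $o(1)$ from the expression on the right of Eq. (12). Apply Eq. (14) and equidistribution, and then let $\zeta\to\Xi$ in $L^2$. This shows that the right side of Eq. (12) is at least $\iiint\tilde R|\Xi|^2$.

On the other hand, Eqs. (3) and (5) and equidistribution give
$$\int R_s\,\Gamma(\psi^l_s)=\int_\Omega\int_Q\tilde R\,|GU_\omega\psi^l_s|^2\,d\omega.$$
So the left side of Eq. (12) equals $\iiint\tilde R|\Xi|^2$. ∎

**Proposition 3.9.** $\limsup\mathcal C_T\le\mathcal W_K(\mu,\nu)^2$.

*Proof.* By Proposition 3.6, it suffices to bound $\limsup\mathcal J_T(\phi^T)$ when $|\phi^T|\le L$ and $\mathcal J_T(\phi^T)\ge0$. Then $K\|f\|\le2L$ and $\iint h\le\|f\|+2L$, so Lemma 3.8 applies by Eq. (7). Pass to a subsequence that realizes the upper limit and along which also $\phi^T_{Ts}\to\phi_s$ in $L^2(M)$ for a.e. $s$.

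Take an averaged path $(r,w)$ and a small $\delta>0$. Replacing $r_s$ by $\Pi r_s$ does not change Eq. (6). Compress the path into $[2\delta,1-2\delta]$, extend it by $\Pi\mu$ and $\Pi\nu$, and mollify $r$ and $w^2$ in $s$ at scale $\delta$.

We obtain a curve $\tilde r\in C^1([0,1];L^\infty)$ with values in $\mathcal K$ and with $0\le\tilde r\le K$. It equals $\Pi\mu$ on $[0,\delta]$ and $\Pi\nu$ on $[1-\delta,1]$. By the Cauchy–Schwarz inequality, for every $s$ and every $\psi\in\mathcal A$,
$$\int\psi\,\partial_s\tilde r_s\le\tilde w(s)^2+\frac14\int\Gamma(\psi)\,\tilde r_s,\qquad\text{where }\int_0^1\tilde w^2=\frac{1}{1-4\delta}\int_0^1w^2.\tag{15}$$

Choose $a\in(0,\delta)$ and $b\in(1-\delta,1)$ at which $\phi^T_{Ts}\to\phi_s\in\mathcal K$. In the penalty term of $\mathcal J_T$, use
$$Kf\ge\varrho\,\big(\partial_t\phi^T+|G\phi^T|^2/4T\big),$$
with $\varrho$ equal to $\mu^T$, $\tilde r_{t/T}$ and $\nu^T$ on $[0,aT]$, $[aT,bT]$ and $[bT,T]$ respectively. Integration by parts gives
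$$\begin{aligned}\mathcal J_T(\phi^T)\le{}&\int\phi^T_{bT}(\nu^T-\Pi\nu)-\int\phi^T_{aT}(\mu^T-\Pi\mu)\\&+\int_0^1\!\!\int\phi^T_{Ts}\,\partial_s\tilde r\,ds-\frac1{4T}\int_{aT}^{bT}\!\!\int\tilde r_{t/T}|G\phi^T|^2\,dt.\end{aligned}$$
The first two terms tend to zero, because $\phi_a,\phi_b\in\mathcal K$.

Apply Eq. (12) with $R=\chi\tilde r$, where $0\le\chi(s)\le1$ is continuous, is supported in $[a,b]$ and equals one on $[\delta,1-\delta]$. With Eq. (15), this yields
$$\limsup\mathcal J_T(\phi^T)\le\lim_l\int_0^1\!\!\int\Big(\psi^l\,\partial_s\tilde r-\frac\chi4\,\Gamma(\psi^l)\,\tilde r\Big)ds\le\int_0^1\tilde w^2.$$
Let $\delta\to0$, and take the infimum over averaged paths. ∎

### 3.5. Completion of the Proofs

*Proof of Theorem 3.2.* Propositions 3.7 and 3.9 show that $T\,C_T^K(\cdot,F^T_\#\,\cdot)$ converges to $\mathcal W_K^2$ along every convergent sequence of arguments. On the compact metrizable space $\mathcal P_{K_0}^2$, this implies that the limit is continuous and the convergence is uniform. Part 2 follows.

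For part 3, equality now holds throughout Eq. (11). Hence $(r,w)$ is optimal and $\sigma=w^2ds$. An optimal $w$ is constant, because reparametrization brings $\int w^2$ arbitrarily close to $(\int w)^2$. ∎

*Proof of Theorem 3.3.* If $\mathcal A$ contains only constants, then $\mathcal W_K=0$. If there is a nonconstant finite-energy eigenfunction, then $\mathcal A$ contains some $\psi\ne0$ of mean zero. For small $\epsilon>0$, Remark 3.4 gives $\mathcal W_K(1+\epsilon\psi,1)>0$. Part 1 now follows from Theorem 3.2.

For part 2, let $\phi\in C^1$ satisfy $f=0$. Fix $\epsilon>0$ and take $\eta$ from Lemma 3.5(b). Let $a=\lceil T/4\rceil$ and $b=T-a$. Choose $c_\pm$ such that
$$m(\phi_b>c_+)\le\eta\le m(\phi_b\ge c_+),\qquad m(\phi_a<c_-)\le\eta\le m(\phi_a\le c_-).$$
For large $T$, the lemma gives $\phi_T\le c_++\epsilon$ and $\phi_0\ge c_--\epsilon$.

The uniform densities on $\{\phi_a\le c_-\}$ and $\{\phi_b\ge c_+\}$ lie in $\mathcal P_{1/\eta}$. Join them optimally in the moving frame over $[a,b]$, with cap $2/\eta$, and test with $\phi$. Since $\partial_t\phi+v\cdot G\phi\le T|v|^2$, we obtain
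$$\max\phi_T-\min\phi_0\le2\epsilon+T\sup_{\mu',\nu'\in\mathcal P_{1/\eta}}C^{2/\eta}_{b-a}(\mu',\nu').$$
Lemma 2.1 and Theorem 3.2 give both assertions. ∎

## 4. Examples

### 4.1. Optimal Transport in Planar Flows and the Double-Gyre System

Call a curve *periodic* if some power of $F$ maps it onto itself. By a *tangle* we mean a connected finite union of closures of branches of stable or unstable manifolds of hyperbolic periodic points. We require the branches, which exclude the periodic points themselves, to lie in the interior of $M$.

**Theorem 4.1.** *Assume (H2) with $d=2$.*

1. *If all periodic rectifiable Jordan curves lie in one set of zero area, then $C_T^\infty(\mu,\nu)=o(1/T)$, uniformly over all probability measures.*
2. *The precise representative of each finite-energy eigenfunction is constant on each tangle. Hence $C_T^K(\mu,\nu)=o(1/T)$ whenever $\mu,\nu\in\mathcal P_{K_0}$ are supported in the same invariant tangle and $K_0<K\le\infty$.*

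*Proof.* 1. By Theorem 3.3, it suffices to exclude a nonconstant eigenfunction $\psi\in H^1$. Such a function would yield a nonconstant real invariant function $\theta\in H^1$, as follows. If $|\psi|$ is not constant, take $\theta=|\psi|$. Otherwise we may assume $|\psi|=1$, and then $\psi=e^{i\theta}$ with $\theta\in H^1$ because $M$ is simply connected [16]. The $H^1$ function $\theta\circ F-\theta$ takes discrete values and has mean zero, so it vanishes.

For a.e. $c$, the invariant set $\{\theta>c\}$ has finite perimeter. By Ref. [17], its essential boundary has a canonical decomposition, up to a set of zero length, into rectifiable Jordan curves of finite total length. The map $F$ permutes these curves and preserves the areas they enclose. By the isoperimetric inequality, only finitely many enclose a given area. So each curve is periodic. The coarea formula then gives $\nabla\theta=0$ a.e., a contradiction.

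2. Extend $\psi$ to $H^1(\mathbb R^2)$, and define it pointwise by its Lebesgue values. These exist outside a set of zero length, and they satisfy $\psi\circ F=\lambda\psi$ in the interior of $M$. Let $\gamma$ be a branch. After replacing $F$ by a positive or negative power, $\gamma$ is an invariant stable branch of a fixed point.

Let $\gamma_0\subset\gamma$ be a compact arc and $\gamma_j=F^j\gamma_0$. The arcs $\gamma_j$ shrink exponentially inside the smooth local stable manifold, and $F^j|_{\gamma_0}$ has bounded distortion. Let $O_j$ be the mean of $|\psi(x)-\psi(x')|^2$ over $\gamma_j\times\gamma_j$. Since $|\lambda|=1$, the scale-invariant trace inequality gives
$$O_0\le CO_j\le C\int_{B_j}|\nabla\psi|^2\to0,$$
where $B_j$ is a disc centered on $\gamma_j$ whose radius is twice the length of $\gamma_j$. Thus $\psi$ equals a constant $c$ a.e. on $\gamma$.

Let $x\in\bar\gamma$. For a.e. small radius, $\psi$ is absolutely continuous on the circle about $x$, and this circle meets $\gamma$ at a point where $\psi=c$. Integrating along circles gives
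$$\rho^{-2}\int_{B_\rho(x)}|\psi-c|^2\le4\pi^2\int_{B_\rho(x)}|\nabla\psi|^2\to0.$$
So $\psi(x)=c$ at every point of $\bar\gamma$, and the constants agree on closures that meet. Theorem 3.2 and Remark 3.4 give the last assertion. ∎

For diffusions over autonomous flows on the torus, the collapse of an ergodic component to a point was proved in Ref. [18]. Part 2 requires no ergodicity.

The double-gyre of Ref. [1] is the flow on $[0,2]\times[0,1]$ with stream function $A\sin(\pi X)\sin(\pi y)$, where $X=x+\beta\sin(2\pi t)(x^2-2x)$. It satisfies (H2). Whenever its two interior separatrices intersect, their closures form a single point of the averaged geometry, whatever the area of the lobes.

The regular regions behave differently. For $\beta=0$ the rotation frequency in a gyre is not constant, since it tends to zero at the separatrix. For small $\beta$, the KAM theorem in the form of Ref. [19] therefore provides a smooth foliation of an annulus in the left gyre by nested closed curves, of which a set of positive measure is invariant. Let $\psi(x)$ be the measure of the set of these invariant curves that enclose $x$. This function is Lipschitz and invariant.

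Testing one period at a time with smooth approximations of $\psi$ gives
$$\Big|\int\psi\,d(\nu-\mu)\Big|\le C\int_0^T\!\!\int|u|\,d\rho_t\,dt.$$
Suppose $\mu$ lies inside these curves and $\nu$ lies outside them. By the Cauchy–Schwarz inequality and Theorem 3.3, for large $T$,
$$c/T\le C_T^\infty(\mu,\nu)\le C/T.$$
For such data, lobe dynamics cannot improve the order of the cost.

### 4.2. Optimal Transport for the Constant-Speed Unicycle

On $\mathbb T^2\times S^1$, consider
$$\dot x=\cos\theta,\qquad\dot y=\sin\theta,\qquad\dot\theta=u.$$
This system is underactuated and has drift. Two brackets with $\partial_\theta$ verify (H1).

For $k\in\mathbb Z^2\setminus\{0\}$, the function $e^{2\pi ik\cdot(\cos\theta,\sin\theta)}$ takes each value on a null set. Fourier expansion then shows that all eigenfunctions depend on $\theta$ alone. Thus $\mathcal A=H^1(S^1)$ and $\Gamma(\psi)=\psi'^2$.

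Let $\bar\mu,\bar\nu$ be the $\theta$-marginals of $\mu,\nu\in\mathcal P_{K_0}$. Their displacement interpolation has density at most $K_0$, so $\mathcal W_K\le W_2(\bar\mu,\bar\nu)$. Conversely, projecting Eq. (2) onto the circle gives $T\,C_T^\infty\ge W_2(\bar\mu,\bar\nu)^2$. Therefore
$$\lim_{T\to\infty}T\,C_T^K(\mu,\nu)=W_2(\bar\mu,\bar\nu)^2\qquad\text{for all }K\in(K_0,\infty].$$
To leading order, only the change of headings costs energy.

### 4.3. A Shear Flow Whose Uncapped Cost Has No Limit

**Theorem 4.2.** *There are a smooth periodic incompressible drift on $\mathbb T^2$, with full actuation, and $\mu,\nu\in\mathcal P_2$ such that*
$$0=\liminf_TT\,C_T^\infty(\mu,\nu)<\limsup_TT\,C_T^\infty(\mu,\nu).$$
*For every finite $K>2$, the quantity $T\,C_T^K(\mu,\nu)$ has a positive limit.*

*Proof.* We use a skew product of Furstenberg's type [20]. It contains thin, fast channels that only a concentrated swarm can use.

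*Construction.* Let $S_j=2^{j^2}$. Choose smooth 1-periodic functions $a_j$ with
$$a_j(0)=0,\qquad a_j'(0)=\|a_j'\|_\infty=S_j,\qquad\|a_j'\|_2\le2^{-j}.$$
For increasing integers $D_1\mid D_2\mid\cdots$, put $\alpha_j=\sum_{i\le j}D_i^{-1}$, $\alpha=\lim\alpha_j$ and $\eta_j=\alpha-\alpha_j\in[1/D_{j+1},2/D_{j+1}]$. Define
$$H_j=D_j^{-1}a_j\big(D_j(x-\alpha_jt)\big),\qquad g_0=\Big(\alpha,\ \sum_j\eta_j\,\partial_xH_j\Big),\qquad\xi_j=y-\sum_{i\le j}H_i.$$
Along a controlled trajectory,
$$\dot\xi_j=u\cdot\nabla\xi_j+\sum_{i>j}\eta_i\,\partial_xH_i.\tag{16}$$

The function $A_j(t,x)=|\nabla\xi_j|^2$ has mean at most $2$. Once $D_{j+1}$ is known, define
$$\chi_j(t,x)=\int_0^{D_{j+1}}\Big(1-\frac\tau{D_{j+1}}\Big)A_j(t+\tau,x+\alpha_{j+1}\tau)\,d\tau.$$
Then fix an integer $T_j'\ge\max(T'_{j-1},D_{j+1},j\|\chi_j\|_{C^1})$, starting from $T_0'=1$. We choose each $D_{j+1}$ so large that:

- $\eta_j\|\partial_xH_j\|_{C^j}\,T'_{j-1}\le2^{-j}$ and $S_{j+1}/D_{j+1}\le2^{-j}$;
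- the average of $A_j$ along every line of slope $\alpha_{j+1}$, over time $D_{j+1}$, is at most $3$.

The second condition can be met because the reduced denominator of $\alpha_{j+1}$ is at least $D_{j+1}/D_j$, so these closed lines equidistribute. The first makes $g_0$ smooth, and it bounds the last term of Eq. (16) by $2^{-j}/T_j'$.

The uniform limit $\xi=\lim\xi_j$ is conserved by the drift, and $\cos2\pi\xi(0,\cdot)$ is an invariant function in $H^1$. Take
$$\mu=1+\cos2\pi\xi(0,\cdot),\qquad\nu=1-\cos2\pi\xi(0,\cdot).$$
The statement for finite $K$ follows from Theorem 3.2 and Remark 3.4.

*Cheap horizons.* Let $T_j=\lceil3/(2\eta_jS_j)\rceil$. Then $T_j\to\infty$, and $T_j\le T_j'$ for large $j$. Each agent divides $[0,T_j]$ into thirds.

1. A constant $u_1$ shifts it by less than $1/D_j$, so that it reaches the set $D_j(x-\alpha_jt)\in\mathbb Z$ at time $T_j/3$.
2. The control $u_1=-\eta_j$ holds it on this set, where $\partial_xH_j=S_j$.
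3. A constant $u_1$ undoes the first shift.

By Eq. (16), $\xi$ changes by
$$\tfrac13\eta_jT_j\Big(S_j+O\big(\textstyle\sum_{i<j}S_i\big)\Big)+O(S_j/D_j)+o(1)=\tfrac12+o(1),$$
uniformly over agents. For each agent, a constant $u_2=o(1/T_j)$ makes this change exactly $1/2$. The resulting map is a translation in the area-preserving coordinates $(x,\xi)$, and it sends $\mu$ to $\nu$.

Averaging the controls of agents at the same position gives a solution of Eq. (2) with no larger energy. Hence
$$T_jC^\infty_{T_j}\le C\big(D_j^{-2}+(\eta_jT_j)^2\big)+o(1)\to0.$$

*Expensive horizons.* Let $T=T_j'$, and let $(\rho,u)$ be optimal. By Theorem 3.3, $\iint|u|\,d\rho_t\,dt$ is bounded. Integration by parts in the definition of $\chi_j$ gives
$$A_j\le3-(\partial_t+\alpha_{j+1}\partial_x)\chi_j.$$
Testing Eq. (2) with $\chi_j$, we find
$$\iint A_j\,d\rho_t\,dt\le3T+C\|\chi_j\|_{C^1}(1+\eta_{j+1}T)=(3+o(1))T.$$
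Now test with $\cos2\pi\xi_j$, whose mean changes by $-1+o(1)$. By Eq. (16),
$$1-o(1)\le2\pi\big((3+o(1))\,T\,C_T^\infty\big)^{1/2}.$$
So the upper limit is at least $1/(12\pi^2)$. ∎

## 5. Conclusions and Future Directions

Over long horizons, a conservative drift makes every rearrangement of a capped swarm free at leading order, except those detected by its finite-energy eigenfunctions. The remaining cost is a transport distance governed by the controlled dynamic Laplacian. In the plane, tangles collapse to points, and a nonzero leading term requires periodic curves that fill positive area.

Several questions remain open. Our proofs give no rate for the $o(1/T)$ term, which is where lobe areas and almost-invariant sets can be expected to enter. We do not prove that the tangle of the double-gyre has positive area, and the KAM lower bound covers only small $\beta$. Theorem 4.2 uses a Liouville frequency, so the uncapped limit may still exist for typical flows. Finally, our results concern the continuous problem. For graph discretizations, numerical diffusion should compete with the control once $T$ is comparable to the inverse mesh size.

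## Appendix A. Proof of Lemma 3.5

We use a De Giorgi iteration; see Ref. [21] for this method applied to coercive Hamilton–Jacobi equations. The proof uses only Eq. (7) and Lemma 2.3(b). Both are preserved by translating time, and by reversing time together with the sign of $\phi$. So it suffices to treat the forward statements with $I=[0,N]$ and $N\ge2$.

Put $E=\|f\|_I$. Since $\partial_t\phi\le f$,
$$m(\phi_{t'}>c+d)\le m(\phi_t>c)+E/d\qquad(t\le t',\ d>0).\tag{17}$$
Let $\ell_j=N/(4(j+1)^2)$, $t_0=0$ and $t_{j+1}=t_j+\ell_j$. Then $t_j<N/2$ for all $j$.

*One step.* Suppose that $m(\phi_t>c)\le V\le3/4$ on $[t_j,N]$, and that $E\le Vd$. We claim that for some $\tau_j\in[t_j,t_{j+1}]$,
$$m(\phi_{\tau_j}>c+d)\le\Big[C(j+1)^6\Big(\frac1N+\sqrt{\frac T{Nd}}\Big)V\Big]^q.\tag{18}$$
Let $z=\min((\phi-c)_+,d)$. Integrating Eq. (7) for $z$ over $[t_j,N]\times M$ bounds the integral of its $h$ by $Vd+E$. On that set, therefore,
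$$\iint|\partial_tz|\le3Vd,\qquad\iint|Gz|^2\le8TVd.$$
At each time, $Gz$ vanishes outside a set of measure at most $V$.

Consider the $\max(1,\lfloor\ell_j\rfloor)$ consecutive unit intervals starting at $t_j$. There are at least $\ell_j/2$ of them. By the Cauchy–Schwarz inequality, one of them, $I_1$, satisfies
$$[z]_{I_1}\le CVd\Big(\ell_j^{-1}+\sqrt{T/(\ell_jd)}\Big).$$
Apply Lemma 2.3(b) with $I'=I_1\cap[t_j,t_{j+1}]$, which has length $\min(\ell_j,1)$. Since $z=d$ where $\phi>c+d$, this gives Eq. (18).

*Part (a).* Fix $1<p<q$, and let $c_j=4^j\Lambda(T/N+E)$ with $\Lambda\ge4$. We show by induction that
$$m(\phi_t>c_j)\le V_j:=\tfrac34\,4^{-j}\qquad\text{on }[t_j,N].$$
For $j=0$ this follows from Eq. (17).

Assume the bound for $j$, and use Eq. (18) with $c=d=c_j$. Since $T/(Nc_j)\le1/\Lambda$, we can fix $\Lambda$ and $N_0$, independently of $j$, so that
$$m(\phi_{\tau_j}>2c_j)\le\tfrac1{16}\,4^{-pj}.$$
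By Eq. (17), for $t\ge t_{j+1}$,
$$m(\phi_t>4c_j)\le\big(\tfrac1{16}+\tfrac18\big)4^{-j}=V_{j+1}.$$
This completes the induction.

The slice $\min((\phi-2c_j)_+,6c_j)$ has integral at most $c_j4^{-pj}$ at time $\tau_j$. Afterwards, its integral grows by at most the part of $E$ carried by $\{2c_j<\phi<2c_{j+1}\}$. These sets are disjoint, so
$$\|(\phi_{N/2})_+\|_1\le2c_0+\sum_jc_j4^{-pj}+E\le Cc_0.$$

Finally, let $z=(\phi-c_0)_+$ on $[N/2,N]$. By Eq. (7),
$$\iint|\partial_tz|\le Cc_0,\qquad\iint|Gz|^2\le CTc_0\le CNc_0^2.$$
Hence $[z]_{I_1}\le Cc_0$ on some unit interval $I_1$. Lemma 2.3(b) gives a time $t$ with $\|(\phi_t)_+\|_q\le Cc_0$, as required.

*Part (b).* Here $\phi$ is nonincreasing in time. Take $c_j=\epsilon(1-2^{-j})$ and $V_j=m(\phi_{t_j}>c_j)\le\eta$. Since $T/N\le4$, Eq. (18) gives $V_{j+1}\le B^{j+1}V_j^q$, with $B$ depending only on $\epsilon$ and the system. As $q>1$, it follows that $V_j\to0$ when $\eta$ is small enough. Therefore $m(\phi_N>\epsilon)=0$, and $\phi_N\le\epsilon$ by continuity. ∎
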